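\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\T}{\mathsf{T}}
\allowdisplaybreaks

\begin{document}
\title{$K$-Hop Testing Against Independence without a Markov Chain: Exact Exponents and Strong Converse for Scalar-State Gaussian Sources at High Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $K$-hop testing against independence with $K$ decision centers when the observations do not form a Markov chain. Each relay must then merge the message it receives with its own observation. For Gaussian sources with a scalar state, in which every observation is correlated with its past, we determine the exponents region and prove an exponentially strong converse whenever all link rates exceed a finite threshold. The class includes generic scalar Gaussian two-hop sources and noisy observations of a common or first-order autoregressive signal. For a stationary autoregressive signal the threshold does not depend on $K$. For sources close enough to a Markov chain the result holds at all positive rates, whereas in general a rate condition is necessary. The region is given by a Riccati-type recursion and is attained by a Kalman update followed by requantization at every relay. The converse combines a change of measure with a martingale that measures the distance of an arbitrary code from a Gaussian test channel.
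\end{abstract}

\section{Introduction}

Ahlswede and Csisz\'ar \cite{AC} found the best type-II error exponent for testing against independence over one rate-limited link, and showed that it does not depend on the permitted type-I error probability. Both results have been extended to a line of $K$ links in which every receiving terminal makes its own decision. Salehkalaibar, Wigger, and Wang \cite{SWW} determined the exponents region. The strong converse is due to Cao, Zhou, and Tan \cite{CZT} for $K=2$, and to Hamad, Wigger, and Sarkiss \cite{HWS,HWS2} for all $K$. These results assume that the observations form a Markov chain $Y_0\to Y_1\to\cdots\to Y_K$ under the null hypothesis. A relay can then discard the incoming message after passing on its one-bit decision, and the network splits into $K$ single-link problems.

The Markov assumption already fails when the terminals observe one signal in independent noises. Without it, a relay has to compress the old message and the new observation together, and much less is known. General achievable regions for two hops are given in \cite{SWW}. They are shown there to be tight for some sources with $Y_0\to Y_2\to Y_1$ and a fast second link, where the relay can forward or ignore the message. In the cascade of Zhao and Lai \cite{ZL} the decision center hears all messages, so no message is compressed twice. The corresponding source coding problem was studied by Cuff, Su, and El Gamal \cite{CSE}, who gave inner and outer bounds. For sums of independent Gaussian sources, Yang, Grover, and Kar \cite{YGK} reduced the gap in sum rate to the order of the square root of the distortion. The difficulty is that the incoming message describes a codeword and not an i.i.d. sequence. A relay may be able to exploit its structure, and at low rates it can.

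In this paper we solve the $K$-hop problem, at all rates above a source-dependent threshold, for Gaussian sources with a scalar state in which every observation is correlated with its past (Theorem~\ref{thm:main}). The result is an equality at finite rates, and it comes with an exponentially strong converse. For stable sources the threshold is uniform in $K$. It need not be large: $1.5$ bits per link suffice for every $K$ in the example of Remark~\ref{rem:ex}. Near a Markov chain no threshold is needed. To our knowledge this is the first exact exponents region for a multi-hop test in which the relays requantize what they have received.

The proof starts with the change of measure of \cite{GE,TW}, as used in \cite{HWS}. We then keep the asymptotic Markov chains in their $n$-letter form and do not single-letterize. To each message we attach a concave function that records, at every signal-to-noise ratio, how much less informative the message is than a Gaussian test channel. The main step is a linear inequality between the functions of consecutive messages. Comparing a relay's estimate with a Gaussian vector by transport is an idea of \cite{YGK}. To make the comparison exact, we replace the estimate by a conditionally unbiased surrogate. Its divergence from a Gaussian law is linear in the error made by the previous encoder, and that encoder has already paid for this error in its own exponent.

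\textit{Notation:} Logarithms are natural and rates are in nats. We write $|\cdot|$ for the Euclidean norm, $\KL$ for relative entropy, and $\mmse(X|M)=\E|X-\E[X|M]|^2$. A vector in $\mathbb R^n$ is $\N(0,v)$ if its entries are i.i.d. $\N(0,v)$. A pair of such vectors is a $2\times n$ matrix, and it is $\N(0,\Lambda)$ if its columns are i.i.d. $\N(0,\Lambda)$. For $\bfu\in\mathbb R^2$ and $U\in\mathbb R^n$, $\bfu U$ is the pair $(u_1U,u_2U)$.

\section{Gaussian Observations of a Compressed Source}\label{sec:tools}

\subsection{Known Results}
All vectors below depend on $n$ and have second moments $O(n)$.

\emph{Fact 1} (Talagrand \cite{Tal}). If $\KL(P_{G|M}\|\N(0,1)|P_M)\le\kappa$, then $G$ can be coupled with a vector $G'\sim\N(0,1)$, independent of $M$, so that $\E|G-G'|^2\le2\kappa$. For $\kappa=o(n)$ this implies $\E|G|^2=n+o(n)$ and $h(G|M)=\frac n2\log 2\pi e+o(n)$.

\emph{Fact 2} (I-MMSE \cite{GSV}). If $G\sim\N(0,1)$ is independent of $(M,X)$, then $s\mapsto 2I(X;\sqrt sX+G|M)$ is concave with derivative $\mmse(X|M,\sqrt sX+G)$. We also recall that when concave functions converge pointwise, their derivatives converge wherever the limit is differentiable.

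\emph{Fact 3} (\cite[Prop.~2]{PW}). If $G\sim\N(0,1)$ is independent of $V$, then the density $p$ of $V+G$ satisfies $|\nabla\log p(z)|\le3|z|+4\E|V|$.

\emph{Fact 4} (convexity of $\KL$). If $G\sim\N(0,\Lambda)$ is independent of $(V,V')$, then $\KL(P_{V+G}\|P_{V'+G})\le\frac12\E|\Lambda^{-1/2}(V-V')|^2$.

The next lemma is a variant of the continuity results in \cite{PW}.

\begin{lemma}\label{lem:cont}
Let $M$ take finitely many values. Suppose that $\E|V-V'|^2=o(n)$, that $\KL(P_{G|MV}\|\N(0,1)|P_{MV})=o(n)$, and that $G'\sim\N(0,1)$ is independent of $(M,V')$. Then $h(V+G|M)=h(V'+G'|M)+o(n)$.
\end{lemma}
\begin{IEEEproof}
We may take $V'$ conditionally independent of $G$ given $(M,V)$ and, by Fact 1, assume $\E|G-G'|^2=o(n)$. Let $p_M$ be the density of $V'+G'$ given $M$. Fact 3 and the Cauchy--Schwarz inequality give $\E\log p_M(V+G)=\E\log p_M(V'+G')+o(n)$. Up to $o(n)$, the difference $h(V'+G'|M)-h(V+G|M)$ therefore equals $\KL(P_{V+G|M}\|p_M|P_M)$. By convexity, this is at most
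\[
\KL(P_{G|MV}\|\N(0,1)|P_{MV})+\E\langle G,V-V'\rangle+\tfrac12\E|V-V'|^2=o(n).
\]
\end{IEEEproof}

\subsection{The Deficiency of a Message}
Let $M$ take finitely many values and let $\KL(P_X\|\N(0,\Sigma))=o(n)$. Put $\xi_s=sX+B_s$, where $B$ is an independent standard Brownian motion in $\mathbb R^n$. By Fact 2, the functions $s\mapsto\frac2nI(X;\xi_s|M)$ are concave and uniformly Lipschitz. We pass to a subsequence along which they converge to a function $\Phi$.

Fix $D\in(0,\Sigma)$. In the \emph{reference model}, $M$ is replaced by $X^*\sim\N(0,\Sigma-D)$, and $X-X^*\sim\N(0,D)$ is independent of $X^*$. There $\Phi(s)=\log(1+sD)$. We use the time scale $\tau=s/(1+sD)\in[0,1/D)$ and define
\begin{equation}\label{eq:defs}
L(\tau)=\Phi(s)-\log(1+sD),\qquad U_\tau=(1+sD)\hat X_s-D\xi_s,\qquad \zeta_\tau=\frac{\xi_s}{1+sD},
\end{equation}
where $\hat X_s=\E[X|M,\xi_s]$. We call $L$ the \emph{deficiency} of $M$ relative to $D$. In the reference model, $L=0$ and $U_\tau=X^*$. The vector $U_\tau$ is a form of the extrinsic estimate used in message passing \cite{MP}.

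Write $\dot L$ for the right derivative. Call $\tau>0$ \emph{regular} if $L$ is differentiable at $\tau$; only countably many points are not regular. Let $\mathcal F_\tau$ be generated by $M$ and by $\xi$ up to time $s$.

\begin{lemma}\label{lem:mart}
The process $U$ is an $(\mathcal F_\tau)$-martingale, and $\zeta_\tau=\int_0^\tau U_y\,dy+W_\tau$ for a standard $(\mathcal F_\tau)$-Brownian motion $W$. At regular points,
\begin{equation}\label{eq:EU}
\tfrac1n\E|U_\tau|^2\to\Sigma-D-\dot L(\tau).
\end{equation}
In particular, $L$ is concave.
\end{lemma}
\begin{IEEEproof}
We have $\hat X_s=\E[X|\mathcal F_\tau]$. For $s'>s$, the conditional means of $\hat X_{s'}$ and $\xi_{s'}$ given $\mathcal F_\tau$ are $\hat X_s$ and $\xi_s+(s'-s)\hat X_s$. This gives the martingale property. By the innovations theorem \cite[Ch.~7]{LS}, $d\xi_s=\hat X_sds+d\bar B_s$ for a Brownian motion $\bar B$ in this filtration. Since $d\tau=ds/(1+sD)^2$, we get $d\zeta=U\,d\tau+d\bar B/(1+sD)$, which is the stated representation.

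Using $\E\langle\hat X_s,\xi_s\rangle=s\E|X|^2$, we find
\[
\E|U_\tau|^2=\E|X|^2-(1+sD)^2\mmse(X|M,\xi_s)+nsD^2 .
\]
Moreover,
\begin{equation}\label{eq:Ldot}
\dot L(\tau)=(1+sD)^2\Big(\dot\Phi(s)-\frac{D}{1+sD}\Big).
\end{equation}
Facts 1 and 2 now give \eqref{eq:EU}. As $\E|U_\tau|^2$ is nondecreasing in $\tau$, $\dot L$ is nonincreasing.
\end{IEEEproof}

The concavity of $L$ is a form of the single-crossing property \cite{GWSV}. The next lemma shows that if $L$ is nearly linear, then noisy linear functions of $(U_\tau,\zeta_\tau)$ are nearly Gaussian. The coupling is in the spirit of the stochastic proof of Talagrand's inequality \cite{Leh}.

\begin{lemma}\label{lem:smooth}
Let $\sigma\le\tau\le b$ be regular with $\sigma<b$, and let $\bfu,\bff\in\mathbb R^2$. Put
\[
Z=\bfu U_\tau+\bff\zeta_\tau/\tau+G,\qquad \bfw=\bfu+(1-\sigma/\tau)\bff,
\]
where $G\sim\N(0,\Lambda)$ is independent of $(M,\zeta)$. Let $Z^*$ be defined in the same way in the reference model. Suppose that a matrix $\Lambda_0$ satisfies
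\begin{equation}\label{eq:room}
0\prec\Lambda_0\preceq\Lambda,\qquad \Lambda_0+\frac{\bfw\bfw^\T}{b-\sigma}\preceq\Lambda_1:=\Lambda+\frac{\tau-\sigma}{\tau^2}\bff\bff^\T,
\end{equation}
and write $\|\mathbf y\|=|\Lambda_0^{-1/2}\mathbf y|$. Then
\[
\varlimsup_{n\to\infty}\tfrac2n\KL(P_Z\|P_{Z^*})\le\chi^2\big(\dot L(\sigma)-\dot L(b)\big),
\]
where $\chi=\|\bfu\|$ if $\sigma=\tau$, and $\chi=\|\bfu\|+(1-\sigma/\tau)\|\bff\|+\|\bfw\|$ otherwise.
\end{lemma}
\begin{IEEEproof}
Split $G=G_0+G_1$ into independent Gaussian parts with $G_0\sim\N(0,\Lambda_0)$. By Lemma~\ref{lem:mart},
\begin{align*}
Z-G_0&=\bfw U_\sigma+\bff\zeta_\sigma/\tau+H_1+E_1,\\
H_1&:=\bff(W_\tau-W_\sigma)/\tau+G_1,\qquad E_1:=\bfu(U_\tau-U_\sigma)+\frac{\bff}{\tau}\int_\sigma^\tau(U_y-U_\sigma)\,dy .
\end{align*}
In a second copy of the experiment, take an independent $G_2\sim\N\big(0,\Lambda_1-\Lambda_0-\bfw\bfw^\T/(b-\sigma)\big)$ and define
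\begin{align*}
V&:=\bfw\,\frac{\zeta_b-\zeta_\sigma}{b-\sigma}+\bff\zeta_\sigma/\tau+G_2=\bfw U_\sigma+\bff\zeta_\sigma/\tau+H_2+E_2,\\
H_2&:=\bfw\,\frac{W_b-W_\sigma}{b-\sigma}+G_2,\qquad E_2:=\frac{\bfw}{b-\sigma}\int_\sigma^b(U_y-U_\sigma)\,dy .
\end{align*}
Both $H_1$ and $H_2$ are $\N(0,\Lambda_1-\Lambda_0)$ and independent of $\mathcal F_\sigma$. We can thus glue the two copies so that $(U_\sigma,\zeta_\sigma,H_1)$ in the first equals $(U_\sigma,\zeta_\sigma,H_2)$ in the second. Then $Z-G_0=V+E_1-E_2$.

The pair $V$ is a fixed linear function of $X$ plus independent Gaussian noise, so its law does not involve the message. By Fact 1 it can be coupled with its version $V^*$ in the reference model so that $\E|V-V^*|^2=o(n)$. In the reference model $E_1=E_2=0$, so $V^*+G_0$ has the law of $Z^*$. Taking $G_0$ independent of all these variables, Fact 4 gives
\[
2\KL(P_Z\|P_{Z^*})\le\E\big|\Lambda_0^{-1/2}(E_1-E_2+V-V^*)\big|^2 .
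\]
For $y\in[\sigma,b]$, Lemma~\ref{lem:mart} gives $\E|U_y-U_\sigma|^2\le\E|U_b-U_\sigma|^2=n(\dot L(\sigma)-\dot L(b))+o(n)$. The triangle inequality completes the proof. If $\sigma=\tau$, then $E_1=0$ and $\bfw=\bfu$.
\end{IEEEproof}

\section{Testing Against Independence in a $K$-Hop Network}

Terminals $0,\dots,K$ observe sequences $Y_0^n,\dots,Y_K^n$. Under $\mathcal H=0$, the tuples $(Y_0,\dots,Y_K)$ are i.i.d. over time with a given joint law. Under $\mathcal H=1$, the terminals' sequences are independent, with the same marginal laws. Terminal $0$ sends $M_1=\phi_0(Y_0^n)$, and terminal $k\in\{1,\dots,K-1\}$ sends $M_{k+1}=\phi_k(M_k,Y_k^n)$ to its successor. Message $M_k$ takes at most $e^{nR_k}$ values, where $R_k>0$. Each terminal $k\ge1$ forms a guess $\hat{\mathcal H}_k$ from $(M_k,Y_k^n)$, with error probabilities
\[
\alpha_{k,n}=\Pr[\hat{\mathcal H}_k=1|\mathcal H=0],\qquad\beta_{k,n}=\Pr[\hat{\mathcal H}_k=0|\mathcal H=1].
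\]

\begin{definition}
For $\epsilon_1,\dots,\epsilon_K\in[0,1)$, the region $\mathcal E^*(R_1,\dots,R_K,\epsilon_1,\dots,\epsilon_K)$ is the closure of the set of tuples $(\theta_1,\dots,\theta_K)\ge0$ for which some sequence of codes satisfies $\varlimsup_n\alpha_{k,n}\le\epsilon_k$ and $\varliminf_n-\frac1n\log\beta_{k,n}\ge\theta_k$ for all $k$.
\end{definition}

\subsection{Previous Results}

\begin{theorem}[\cite{SWW,CZT,HWS,HWS2}]\label{thm:old}
If the alphabets are finite and $Y_0\to\cdots\to Y_K$ is a Markov chain under $\mathcal H=0$, then for all $\epsilon_k\in[0,1)$ the region $\mathcal E^*$ is described by
\[
\theta_k\le\sum_{\ell=1}^k\ \max_{P_{U|Y_{\ell-1}}:\ I(U;Y_{\ell-1})\le R_\ell}I(U;Y_\ell),\qquad k=1,\dots,K.
\]
\end{theorem}

\subsection{Sources without a Markov Chain}

\begin{definition}
A \emph{scalar-state Gaussian source} is given, up to shifting and rescaling each $Y_k$, by
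\begin{equation}\label{eq:source}
X_0=0,\qquad Y_k=c_kX_k+N_k,\qquad X_{k+1}=a_kX_k+Y_k,
\end{equation}
with independent $N_k\sim\N(0,1)$, real $a_k$ and $c_k$, and $a_0=c_0=0$.
\end{definition}

We assume throughout that $c_k\neq0$ for $k\ge1$, which means that $Y_k$ is correlated with $(Y_0,\dots,Y_{k-1})$. The source is then a Markov chain only if $a_1=\dots=a_{K-1}=0$. Two families of examples are the following.
\begin{itemize}
\item Let $K=2$. Every nonsingular Gaussian triple qualifies if $Y_0$ and $Y_1$ are correlated, and $Y_1$ and $Y_2$ are correlated given $Y_0$. Indeed, \eqref{eq:source} then just lists the successive linear regressions.
\item Let $Y_k$ be a nondegenerate Gaussian signal $T_k$ plus independent white Gaussian noise, where $T_{k+1}$ is $\rho T_k$ plus independent Gaussian noise and $\rho\ne0$. A common signal $T_0=\dots=T_K$ is included. If the Kalman filter has gains $\Gamma_k\in(0,1)$ and innovation variances $\varsigma_k^2$, rescaling its equations gives \eqref{eq:source} with
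\[
c_k=\rho\,\Gamma_{k-1}\varsigma_{k-1}/\varsigma_k,\qquad a_k=c_k(1-\Gamma_k)/\Gamma_k .
\]
\end{itemize}

Let $\Sigma_k$ be the variance of $X_k$, so that $\Sigma_0=0$ and $\Sigma_{k+1}=(a_k+c_k)^2\Sigma_k+1$. Starting from $D_0=0$, define
\begin{equation}\label{eq:ric}
F_{k+1}=\frac{a_k^2D_k}{1+c_k^2D_k},\qquad Q_{k+1}=(\Sigma_{k+1}-F_{k+1})e^{-2R_{k+1}},\qquad D_{k+1}=F_{k+1}+Q_{k+1},
\end{equation}
and
\begin{equation}\label{eq:eta}
\eta_k=\frac12\log\frac{1+c_k^2\Sigma_k}{1+c_k^2D_k}.
\end{equation}
Here $F_{k+1}$ is a filtering error and $Q_{k+1}$ a quantization error. The identity
\[
\Sigma_{k+1}-F_{k+1}=(a_k+c_k)^2(\Sigma_k-D_k)+\frac{(1+c_k(a_k+c_k)D_k)^2}{1+c_k^2D_k}
\]
shows by induction that $Q_k>0$ and $0<D_k<\Sigma_k$ for $k\ge1$.

\begin{theorem}\label{thm:main}
Consider a source \eqref{eq:source} with $c_k\ne0$ for $k\geq1$. In each of the cases below,
\begin{equation}\label{eq:region}
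\mathcal E^*(R_1,\dots,R_K,\epsilon_1,\dots,\epsilon_K)=\Big\{(\theta_1,\dots,\theta_K)\ge0:\ \theta_k\le\sum_{\ell=1}^k\eta_\ell,\ k=1,\dots,K\Big\}
\end{equation}
for all $\epsilon_1,\dots,\epsilon_K\in[0,1)$. Moreover, if a sequence of codes has $\varliminf_n-\frac1n\log\beta_{k,n}>\sum_{\ell\le k}\eta_\ell$ for some $k$, then $1-\alpha_{k,n}$ tends to zero exponentially fast.
\begin{enumerate}
\item[(a)] All rates are at least $R^\circ$, a finite threshold that depends only on the source.
\item[(b)] The parameters are the initial terms of infinite sequences with $\varlimsup_k|a_k|<1$, $0<\inf_{k\geq1}|c_k|\le\sup_k|c_k|<\infty$, and $\sup_k\Sigma_k<\infty$. All rates are at least $R^\circ$, a finite threshold that depends on these sequences but not on $K$.
\item[(c)] The rates are arbitrary positive numbers and $\max_k|a_k|\le a^\circ$, where $a^\circ>0$ depends only on $K$ and $c_1,\dots,c_K$.
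\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Sections~\ref{sec:ach} and~\ref{sec:conv}.
\end{IEEEproof}

Case (b) covers a stationary autoregressive signal in noise, with $0<|\rho|<1$. There $\Gamma_k$ converges to some $\Gamma\in(0,1)$, so $c_k\to\rho\Gamma$, $a_k\to\rho(1-\Gamma)$, and $\Sigma_k$ is bounded. When all $a_k=0$, case (c) is the Gaussian counterpart of Theorem~\ref{thm:old}.

\begin{remark}\label{rem:ex}
The proof gives explicit sufficient conditions. For $a_k=c_k=1/3$, which is the process $Y_k=\frac23Y_{k-1}+N_k-\frac13N_{k-1}$, the conclusions hold for every $K$ once each link carries $1.5$ bits per symbol. This is verified in Section~\ref{sec:conv}.
\end{remark}

\begin{remark}\label{rem:low}
Some rate condition is necessary. Take $K=2$, $a_1=3$, $c_1=1$, and half a bit on each link. Then $D_1=1/2$ and $D_2=10$. Since $X_2=4X_1+N_1$, forwarding $M_1$ describes $X_2$ with error $16D_1+1=9$. By Section~\ref{sec:ach}, forwarding therefore achieves some $\theta_2>\eta_1+\eta_2$.
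\end{remark}

\section{Achievability Proof of Theorem~\ref{thm:main}}\label{sec:ach}

This part holds at all positive rates. The code is the recompression strategy of \cite{CSE}, combined with the decision forwarding of \cite{SWW}. From now on $X_k,Y_k,N_k$ denote length-$n$ vectors.

\emph{Quantization.} For link $k$, draw $\lfloor e^{nR_k}\rfloor$ codewords independently and uniformly on the sphere of radius $\sqrt{n(\Sigma_k-D_k)}$. Let $\hat X_k$ be the codeword indicated by $M_k$, and $\hat X_0=0$. Terminal $k$ computes
\[
S_{k+1}=Y_k+a_k\frac{\hat X_k+c_kD_kY_k}{1+c_k^2D_k}
\]
and selects the codeword closest to $S_{k+1}$ in angle.

We claim that $\frac1n\langle X_k,\hat X_k\rangle\to\Sigma_k-D_k$ in probability under $\mathcal H=0$. Suppose this holds for $k$. The normalized Gram matrix of $(X_k,\hat X_k,N_k)$ then converges to the covariance matrix of a Gaussian model in which $X_k$ is $\hat X_k$ plus an independent error of variance $D_k$. In that model, $S_{k+1}=\E[X_{k+1}|\hat X_k,Y_k]$, with error $F_{k+1}$. Hence $\frac1n|S_{k+1}|^2$ and $\frac1n\langle X_{k+1},S_{k+1}\rangle$ both converge to $\Sigma_{k+1}-F_{k+1}$.

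A spherical cap with cosine $y\in(0,1)$ has measure $(1-y^2)^{n/2}e^{o(n)}$. So the cosine between $S_{k+1}$ and $\hat X_{k+1}$ converges to $(1-e^{-2R_{k+1}})^{1/2}$. The component of $\hat X_{k+1}$ orthogonal to $S_{k+1}$ has a uniformly random direction, and its inner product with $X_{k+1}$ is $o(n)$ in probability. Since $\Sigma_{k+1}-D_{k+1}=(1-e^{-2R_{k+1}})(\Sigma_{k+1}-F_{k+1})$, the claim follows for $k+1$.

Thus $\frac1n|X_k-\hat X_k|^2\to D_k$ in probability, and in $L^1$ by uniform integrability. There are therefore fixed codebooks with $\mmse(X_k|M_k)\le nD_k+o(n)$ for all $k$. The Gaussian bound on $h(Y_k|M_k)$ gives $I(M_k;Y_k)\ge n\eta_k-o(n)$.

\emph{Testing.} Fix any encoders of blocklength $n$ and use them on $m$ blocks. Let $\imath_k$ be the information density of $(M_k,Y_k)$ under $\mathcal H=0$, and fix $\nu>0$. Terminal $k$ accepts $\mathcal H=0$ if all earlier terminals have accepted and the average of $\imath_k$ over the blocks is at least $I(M_k;Y_k)-\nu$. One extra bit per link carries the decisions. The type-I errors vanish as $m\to\infty$.

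Weight the law of one block under $\mathcal H=1$ by $e^{\imath_1+\dots+\imath_{\ell-1}}$. By induction, this is a probability law under which $M_\ell$ has its null distribution and is independent of $Y_\ell$. Indeed, the next factor $e^{\imath_\ell}$ gives $(M_\ell,Y_\ell)$, and so $M_{\ell+1}$, its null distribution. Markov's inequality now bounds the type-II error of terminal $k$ by $\exp\big(-m\sum_{\ell\le k}(I(M_\ell;Y_\ell)-\nu)\big)$. Slightly smaller quantization rates leave room for the extra bit, and \eqref{eq:eta} is continuous in the rates. This proves achievability.

\section{Strong Converse Proof of Theorem~\ref{thm:main}}\label{sec:conv}

Fix $k$ and a sequence of codes. Suppose that $\kappa_n:=-\log(1-\alpha_{k,n})=o(n)$ along a subsequence. It suffices to show that $-\log\beta_{k,n}\le n\sum_{\ell\le k}\eta_\ell+o(n)$ along a further subsequence.

Let $\mathbb P_0$ and $\mathbb P_1$ be the laws under the two hypotheses, and let $P$ be $\mathbb P_0$ conditioned on $\hat{\mathcal H}_k=0$. All quantities below are computed under $P$. The vectors $X_\ell$ and $N_\ell$ are the functions of the observations given by \eqref{eq:source}. Since $\KL(P\|\mathbb P_0)=\kappa_n$, we have for $\ell\le k$
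\begin{equation}\label{eq:close}
\KL(P_{X_\ell}\|\mathbb P_{0,X_\ell}),\quad\KL(P_{Y_\ell}\|\mathbb P_{0,Y_\ell}),\quad\KL(P_{N_\ell|M_\ell X_\ell}\|\N(0,1)|P_{M_\ell X_\ell})\ \le\ \kappa_n .
\end{equation}

We bound the exponent as in \cite{HWS}. Let $d_\ell$ be the divergence between the laws of $(M_\ell,Y_\ell)$ under $P$ and $\mathbb P_1$, with $M_0$ constant. Under $\mathbb P_1$ the two components are independent. The chain rule and data processing give $d_0\le\kappa_n$, $d_\ell\le I(M_\ell;Y_\ell)+\kappa_n+d_{\ell-1}$, and $-\log\beta_{k,n}\le d_k$.

Pass to a subsequence along which each $M_\ell$, as a message about $X_\ell$, has a deficiency $L_\ell$ relative to $D_\ell$. Put $\gamma_\ell=c_\ell^2/(1+c_\ell^2D_\ell)$. By \eqref{eq:close}, Fact 1, and Lemma~\ref{lem:cont}, $\frac1nI(M_\ell;Y_\ell)\to\eta_\ell-\frac12L_\ell(\gamma_\ell)$. It remains to prove
\begin{equation}\label{eq:goal}
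\sum_{\ell=1}^kL_\ell(\gamma_\ell)\ge0 .
\end{equation}

We will choose levels $b_\ell\in(\gamma_\ell,1/D_\ell)$ and describe $L_\ell$ by the slope and intercept of its tangent at $b_\ell$:
\[
x_\ell=\dot L_\ell(b_\ell),\qquad g_\ell=L_\ell(b_\ell)-b_\ell x_\ell .
\]
Since $L_\ell$ is concave and $L_\ell(0)=0$, we have $g_\ell\ge0$ and, for $0<\tau\le b_\ell$,
\begin{equation}\label{eq:conc}
L_\ell(\tau)\ge\tau x_\ell+\frac{\tau}{b_\ell}g_\ell,\qquad0\le\dot L_\ell(\tau)-x_\ell\le\frac{g_\ell}{\tau}.
\end{equation}
Set $x_0=g_0=0$ and $A_\ell=a_\ell^2(1-e^{-2R_{\ell+1}})/(1+c_\ell^2D_\ell)^2$. The following lemma is proved at the end of this section.

\begin{lemma}\label{lem:hop}
The inequality
\begin{equation}\label{eq:hop}
x_{\ell+1}+Q_{\ell+1}g_{\ell+1}\ge A_\ell x_\ell-C_\ell Q_{\ell+1}g_\ell
\end{equation}
holds for $\ell=0$. For $1\le\ell<k$, write $(a,c,b,D)$ for $(a_\ell,c_\ell,b_\ell,D_\ell)$, assume $1+c(a+c)D\neq0$, and put
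\[
t=\frac{b_{\ell+1}}{1-b_{\ell+1}D_{\ell+1}},\qquad\omega=\frac{a}{1+c(a+c)D},\qquad\bff=\begin{pmatrix}c\\a\sqrt t\end{pmatrix},\qquad\bfu=\omega\begin{pmatrix}1\\-\sqrt t\end{pmatrix}.
\]
\begin{enumerate}
\item[(i)] Suppose that some $\tau\in(0,b)$ satisfies $s:=\tau/(1-\tau D)>|\bff|^2$ and
\[
p:=\omega^2\Big(1+t+\frac{(c-at)^2}{s-|\bff|^2}\Big)<b-\tau .
\]
Put $q=p(b-\tau)/(b-\tau-p)$. Then \eqref{eq:hop} holds with $C_\ell=q/\tau$. If $Q_{\ell+1}q\le A_\ell$, it holds with $C_\ell=0$.
\item[(ii)] Suppose that $|\bff|^2<(1-\lambda)b$ for some $\lambda\in(0,\frac14]$, and that $|\bfu+\bff|^2<b/8$. Then \eqref{eq:hop} holds with $C_\ell=30/\lambda$.
\end{enumerate}
\end{lemma}

Define $\mu_k=\gamma_k$ and $\mu_\ell=\gamma_\ell+A_\ell\mu_{\ell+1}$ for $\ell<k$. Then $\sum_\ell\gamma_\ell x_\ell=\sum_\ell\mu_\ell(x_\ell-A_{\ell-1}x_{\ell-1})$. So \eqref{eq:conc} and \eqref{eq:hop} give
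\[
\sum_{\ell=1}^kL_\ell(\gamma_\ell)\ge\sum_{\ell=1}^k\Big(\frac{\gamma_\ell}{b_\ell}-\mu_\ell Q_\ell-C_\ell\mu_{\ell+1}Q_{\ell+1}\Big)g_\ell,
\]
where the last product is omitted for $\ell=k$. Thus \eqref{eq:goal} holds whenever Lemma~\ref{lem:hop} applies and
\begin{equation}\label{eq:suff}
\mu_\ell Q_\ell+C_\ell\mu_{\ell+1}Q_{\ell+1}\le\gamma_\ell/b_\ell,\qquad\ell=1,\dots,k.
\end{equation}
We now choose the levels.

\emph{Case (b).} Choose $\lambda\in(0,\frac14]$ and $\ell_0$ so that $a_\ell^2\le1-2\lambda$ for $\ell\ge\ell_0$. Take a bounded sequence $(b_\ell)$ with
\[
c_\ell^2+a_\ell^2b_{\ell+1}+1\le(1-\lambda)b_\ell,\qquad8(a_\ell+c_\ell)^2+1\le b_\ell .
\]
A large constant works for $\ell\ge\ell_0$, and the other terms are chosen backwards. By \eqref{eq:ric}, $D_{\ell+1}\le a_\ell^2D_\ell+\Sigma_{\ell+1}e^{-2R^\circ}$. Hence $\sup_\ell D_\ell\to0$ as $R^\circ\to\infty$, uniformly in $K$ and in the rates. In this limit $t\to b_{\ell+1}$ and $\bfu+\bff\to(a_\ell+c_\ell,0)^\T$, uniformly in $\ell$. So part (ii) of the lemma applies for large $R^\circ$. Backward induction gives $\mu_\ell\le b_\ell$. Since $Q_\ell\le D_\ell$, the left side of \eqref{eq:suff} tends to zero uniformly, while the right side stays bounded away from zero.

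\emph{Case (a).} Extend the given parameters by $a_\ell=0$ for $\ell\ge K$ and $c_\ell=1/2$ for $\ell>K$, and apply case (b).

\emph{Case (c).} Let $a^\circ\le1$. Then $Q_\ell\le D_\ell\le\Sigma_\ell$ are bounded independently of the rates. Apply part (i) with $b_\ell=3c_\ell^2/(1+3c_\ell^2D_\ell)$ and $s=2c_\ell^2$, so that $t=3c_{\ell+1}^2$. The numbers $\tau$, $b-\tau$, and $\gamma_\ell$ are bounded away from zero. As $a^\circ\to0$, the numbers $p$, $C_\ell$, and $\mu_\ell-\gamma_\ell$ tend to zero, uniformly in the rates. Thus \eqref{eq:suff} holds for small $a^\circ$, because
\[
\frac{\gamma_\ell}{b_\ell}-\gamma_\ell Q_\ell=\gamma_\ell\Big(\frac1{3c_\ell^2}+D_\ell-Q_\ell\Big)\ge\frac{\gamma_\ell}{3c_\ell^2}.
\]

\emph{Remark~\ref{rem:ex}.} Here $\Sigma_\ell\le9/5$ and $e^{-2R_\ell}\le1/8$, so $Q_\ell\le0.225$ and $D_\ell\le0.254$. Apply part (i) with $b_\ell=1/(1+D_\ell)$ and $s=1/4$. Then $t=1$, $|\bff|^2=2/9$, $p\le2/9$, and $b-\tau\ge0.56$. It follows that $q\le0.37$ and $Q_{\ell+1}q<0.09<A_\ell$, so $C_\ell=0$. Finally, $\mu_\ell\le1/8$ and $\gamma_\ell/b_\ell\ge0.1$, which gives \eqref{eq:suff}.

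\subsection{Proof of Lemma~\ref{lem:hop}}

We drop the index $\ell$ and replace the index $\ell+1$ by $+$. For brevity, $F=F_{\ell+1}$, $Q=Q_{\ell+1}$, and $r=e^{-2R_{\ell+1}}$. The hypotheses on the levels are open conditions and right derivatives are right-continuous. By taking limits from the right, we may therefore assume that all levels used are regular. Let $\ell\ge1$ for now. In part (ii) we set $\tau=b$. In both parts, $s=\tau/(1-\tau D)>|\bff|^2$.

\emph{Step 1: An asymptotic Markov chain.} We first replace $Y$ by the output of an exact Gaussian channel. By \eqref{eq:close} and Fact 1, there is $N^\circ\sim\N(0,1)$, independent of $(M,X)$, with $\E|N^\circ-N|^2\le2\kappa_n$. Let $\nu^4=(\kappa_n+1)/n$, take a fresh $G'\sim\N(0,1)$, and put
\[
\bar Y=cX+\sqrt{1-\nu^2}\,N^\circ+\nu G',\qquad\bar X_+=aX+\bar Y .
\]
Then $\bar Y-cX\sim\N(0,1)$ is independent of $(M,X)$, and $\E|\bar Y-Y|^2\le n\nu^2+6n\nu^4=o(n)$. Consequently,
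\[
I(\bar Y;X|M,Y)\le h(\bar Y-Y)-h(\nu G')\le3n\nu^2=o(n).
\]
Lemma~\ref{lem:cont} gives $I(Y;X|M)=I(\bar Y;X|M)+o(n)$. As $M_+$ is a function of $(M,Y)$,
\begin{equation}\label{eq:amc}
I(M_+;X|M,\bar Y)\le I(Y;X|M,\bar Y)=I(Y;X|M)-I(\bar Y;X|M)+I(\bar Y;X|M,Y)=o(n).
\end{equation}
By Lemma~\ref{lem:cont} again, replacing $X_+$ by $\bar X_+$ does not change $\Phi_+$.

\emph{Step 2: A surrogate for the relay's estimate.} Take fresh $N_2',N_3'\sim\N(0,1)$ and define
\begin{gather*}
O_1=\bar Y,\qquad O_2=a\sqrt t\,X+N_2',\qquad O_3=\sqrt{s-|\bff|^2}\,X+N_3',\\
O=(O_1,O_2),\qquad J=\sqrt t\,O_1+O_2=\sqrt t\,\bar X_++N_2',\qquad\xi=\bff^\T O+\sqrt{s-|\bff|^2}\,O_3 .
\end{gather*}
The triple $(M,X,\xi)$ has the law of $(M,X,\xi_s)$ in Section~\ref{sec:tools}, and $\xi$ is a sufficient statistic of $(O,O_3)$. So $\hat X:=\E[X|M,\xi]=\E[X|M,O,O_3]$. Moreover,
\begin{equation}\label{eq:O}
O=\bff\xi/s+G,\qquad G\sim\N(0,\Lambda),\qquad\Lambda=\mathrm I_2-\bff\bff^\T/s,
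\end{equation}
with $G$ independent of $(M,X,\xi)$.

We claim that $M_+$ does not improve this estimate:
\begin{equation}\label{eq:pin}
\E\big|\E[X|M,M_+,O,O_3]-\hat X\big|^2=o(n).
\end{equation}
Let $O'$ be a fresh Gaussian observation of $X$ with signal-to-noise ratio $y\geq0$. The quantities $I(X;O'|M,\bar Y)$ and $I(X;O'|M,\bar Y,M_+)$ differ by $I(M_+;O'|M,\bar Y)$, which is $o(n)$ by \eqref{eq:amc}. After multiplication by $2/n$, both converge to $\Phi(c^2+y)-\Phi(c^2)$. By Fact 2, their derivatives at $y=s-c^2$ have the same limit. These derivatives are the normalized mean-square errors of the two estimates in \eqref{eq:pin}. The Pythagorean identity proves the claim.

Let $U=(1+sD)\hat X-D\xi$, as in \eqref{eq:defs}, and define the surrogate
\[
S=O_1+a\,\frac{U+D\bff^\T O}{1+|\bff|^2D}.
\]
A direct calculation gives
\[
\bar X_+-S=\frac{a}{1+|\bff|^2D}\Big((1+sD)(X-\hat X)+D\sqrt{s-|\bff|^2}\,N_3'\Big).
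\]
The noise $N_3'$ is independent of $(M_+,J)$. Together with \eqref{eq:pin}, this shows that $\bar X_+$ and $S$ have the same conditional mean given $(M_+,J)$, up to a squared error $o(n)$. Hence
\begin{equation}\label{eq:pyth}
\mmse(\bar X_+|M_+,J)=\E|\bar X_+|^2-\E|S|^2+\mmse(S|M_+,J)+o(n).
\end{equation}

\emph{Step 3: The rate constraint.} Mark the variables of the reference model by a star. There $U^*=X^*$ and $S^*=\E[\bar X_+^*|X^*,O^*]$. Note that $1+|\bff|^2D=(1+c^2D)(1+tF)$. So the error variance of $S^*$ per letter is $F/(1+tF)$, and $S^*$ given $J^*$ has a mean $\vartheta J^*$ and variance
\[
v=\frac{\Sigma_+}{1+t\Sigma_+}-\frac{F}{1+tF}=\frac{\Sigma_+-F}{(1+t\Sigma_+)(1+tF)}>0 .
\]
For the actual code, $\E\langle\hat X,O_i\rangle=\E\langle X,O_i\rangle$. All normalized second moments of $(U,O_1,O_2)$ therefore converge to their reference values, except that $\frac1n\E|U|^2$ is smaller by $\dot L(\tau)$, as in \eqref{eq:EU}. With $\delta=a^2\dot L(\tau)/(1+|\bff|^2D)^2$, it follows that
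\begin{equation}\label{eq:mom}
\tfrac1n\big(\E|\bar X_+|^2-\E|S|^2\big)\to\frac F{1+tF}+\delta,\qquad\tfrac1n\E|S-\vartheta J|^2\to v-\delta .
\end{equation}

Let $Z=O+\bfu U$. The definition of $\omega$ gives
\[
J=(\sqrt t,1)Z,\qquad S=\Big((1,0)+\frac{aD\,\bff^\T}{1+|\bff|^2D}\Big)Z .
\]
Put $\Delta=\varlimsup\frac2n\KL(P_Z\|P_{Z^*})$, which Step 4 shows to be finite. By data processing and the chain rule, $\KL(P_{S|J}\|P_{S^*|J^*}|P_J)\le\frac n2\Delta+o(n)$. In view of \eqref{eq:mom}, this says that
\[
\tfrac2nh(S|J)\ge\log(2\pi ev)-\delta/v-\Delta-o(1).
\]
Next, $I(M_+;S|J)\le H(M_+|J)\le nR_{\ell+1}-I(M_+;J)$. By Fact 1 and Lemma~\ref{lem:cont},
\[
\tfrac2nI(M_+;J)\to\log(1+t\Sigma_+)-\Phi_+(t)=\log\frac{1+t\Sigma_+}{1+tD_+}-L_+(b_+).
\]
Write $\bar r=r(1+t\Sigma_+)/(1+tD_+)$. The Gaussian bound on $h(S|M_+,J)$ and the inequality $e^{-y}\ge1-y$ yield
\[
\tfrac1n\mmse(S|M_+,J)\ge v\bar r\big(1-\delta/v-\Delta-L_+(b_+)\big)-o(1).
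\]
We insert this bound and \eqref{eq:mom} into \eqref{eq:pyth}. By Fact 2,
\[
\dot\Phi_+(t)\ge\frac F{1+tF}+v\bar r+(1-\bar r)\delta-v\bar r\big(\Delta+L_+(b_+)\big).
\]
The recursion \eqref{eq:ric} gives
\[
v\bar r=\frac{Q}{(1+tF)(1+tD_+)}=\frac{D_+}{1+tD_+}-\frac F{1+tF},\qquad(1-\bar r)\delta=\frac{A\dot L(\tau)}{(1+tF)(1+tD_+)} .
\]
Using \eqref{eq:Ldot} and $(1+tF)/(1+tD_+)=1-Qb_+$, we obtain $(1-Qb_+)x_++QL_+(b_+)\ge A\dot L(\tau)-Q\Delta$. Equivalently,
\begin{equation}\label{eq:key}
x_++Qg_+\ge A\dot L(\tau)-Q\Delta .
\end{equation}

For $\ell=0$, take $S=X_1=Y_0$ and $J=\sqrt t\,X_1+N_2'$, with $t=b_1/(1-b_1D_1)$. Then \eqref{eq:pyth} is trivial, $F=0$, and \eqref{eq:mom} holds with $\delta=0$. By \eqref{eq:close}, the divergence of $(S,J)$ from its Gaussian law is at most $\kappa_n$. The same calculation, with $\Delta=0$, gives $x_1+Q_1g_1\ge0$.

\emph{Step 4: The divergence term.} By \eqref{eq:O} and the identity $\xi_s/s=\zeta_\tau/\tau$, the pair $Z$ has the form required in Lemma~\ref{lem:smooth}.

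For part (i), take $\sigma=\tau$ and $\Lambda_0=\Lambda-\bfu\bfu^\T/(b-\tau)$. The Sherman--Morrison formula gives $\bfu^\T\Lambda^{-1}\bfu=p$. So $\Lambda_0\succ0$ and $\|\bfu\|^2=q$. Lemma~\ref{lem:smooth} and \eqref{eq:key} give
\[
x_++Qg_+\ge Ax+(A-Qq)\big(\dot L(\tau)-x\big).
\]
Both claims now follow from \eqref{eq:conc}.

For part (ii), take $\tau=b$, $\sigma=b/4$, and $\Lambda_0=\lambda\mathrm I_2$. Since $s\ge b$, we have $\Lambda\succeq\Lambda_0$ and $\Lambda_1\succeq\mathrm I_2-\bff\bff^\T/(4s)\succeq\frac34\mathrm I_2$. Also $\bfw=(\bfu+\bff)-\bff/4$, so $|\bfw|\le0.604\sqrt b$ and $|\bfw|^2/(b-\sigma)\le\frac12$. Thus \eqref{eq:room} holds. Since $|\bfu|\le1.354\sqrt b$, we get $\chi^2\le7.4\,b/\lambda$. By \eqref{eq:conc}, $\dot L(b/4)-\dot L(b)\le4g/b$. Hence $\Delta\le30g/\lambda$, and \eqref{eq:key} becomes \eqref{eq:hop}. This proves the lemma and the theorem.

\section{Conclusions and Outlook}

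For scalar-state Gaussian sources with $c_k\neq0$, a Kalman update followed by requantization is optimal for all $K$ decision centers at once, provided that the rates exceed a threshold or the source is close to a Markov chain. Under the same conditions the strong converse holds in exponential form. The Markov chain of \cite{SWW,HWS} is thus needed neither for a closed-form region nor for its independence of the type-I error probabilities.

We have not determined the smallest threshold, or the region below it, where forwarding can be better (Remark~\ref{rem:low}). States of higher dimension are also open. There a single observation no longer smooths every direction of the incoming codeword, and we expect that an optimal relay forwards some directions and requantizes others. For general finite-alphabet sources without a Markov chain, our method gives neither the region nor a strong converse.

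\begin{thebibliography}{99}
\bibitem{AC} R. Ahlswede and I. Csisz\'ar, ``Hypothesis testing with communication constraints,'' \emph{IEEE Trans. Inf. Theory}, vol. 32, 1986.
\bibitem{SWW} S. Salehkalaibar, M. Wigger, and L. Wang, ``Hypothesis testing over the two-hop relay network,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019. The $K$-hop result is in the first version of arXiv:1708.05198.
\bibitem{CZT} D. Cao, L. Zhou, and V. Y. F. Tan, ``Strong converse for hypothesis testing against independence over a two-hop network,'' arXiv:1808.05366.
\bibitem{HWS} M. Hamad, M. Wigger, and M. Sarkiss, ``Strong converses using change of measure and asymptotic Markov chains,'' arXiv:2205.08910.
\bibitem{HWS2} M. Hamad, M. Wigger, and M. Sarkiss, ``Strong converses using typical changes of measures and asymptotic Markov chains,'' arXiv:2301.06289.
\bibitem{ZL} W. Zhao and L. Lai, ``Distributed testing with cascaded encoders,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
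\bibitem{CSE} P. Cuff, H.-I. Su, and A. El Gamal, ``Cascade multiterminal source coding,'' in \emph{Proc. IEEE ISIT}, 2009, arXiv:0905.1883.
\bibitem{YGK} Y. Yang, P. Grover, and S. Kar, ``Rate distortion for lossy in-network linear function computation and consensus: Distortion accumulation and sequential reverse water-filling,'' arXiv:1601.06224.
\bibitem{GE} W. Gu and M. Effros, ``A strong converse for a collection of network source coding problems,'' in \emph{Proc. IEEE ISIT}, 2009.
\bibitem{TW} H. Tyagi and S. Watanabe, ``Strong converse using change of measure arguments,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.
\bibitem{Tal} M. Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol. 6, 1996.
\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
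\bibitem{PW} Y. Polyanskiy and Y. Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016, arXiv:1504.04419.
\bibitem{MP} J. Ma and L. Ping, ``Orthogonal AMP,'' \emph{IEEE Access}, vol. 5, 2017.
\bibitem{LS} R. S. Liptser and A. N. Shiryaev, \emph{Statistics of Random Processes I: General Theory}, 2nd ed. Springer, 2001.
\bibitem{GWSV} D. Guo, Y. Wu, S. Shamai, and S. Verd\'u, ``Estimation in Gaussian noise: Properties of the minimum mean-square error,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{Leh} J. Lehec, ``Representation formula for the entropy and functional inequalities,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol. 49, 2013.
\end{thebibliography}
\end{document}
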